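# Active Object Localization in Linear Time under Translational Drift and Random Texture

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the search for a target in one of $V$ cells by a sensor whose every move suffers a random translation error, and whose recognizer makes independent false positive and false negative errors. The sensor knows its orientation, has no map, and sees one noisy brightness bit per view. The origin is marked by a second object, which is recognized no better than the target. The motion errors are i.i.d. with zero mean and exponential tails, the cell brightnesses are i.i.d., and all the laws are known. We prove that in every dimension $d\ge2$, if the brightness is not constant, an active policy decides whether the target is present and names its exact cell in $O(V)$ steps, at any fixed confidence level. Perfect dead-reckoning and perfect recognition require the same order. The result holds however large the motion errors, however faint the texture and however small the recognizer's advantage over guessing, but the constant depends on these and is very large. For $d\ge3$, both texture and feedback are necessary: if either is missing, the probability of localizing a uniformly placed target tends to zero as $V$ grows, even with unlimited time and a perfect recognizer.

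## 1. Introduction

In 1873, Darwin suggested that animals find their way by keeping a dead reckoning, as a ship's navigator does [5]. The errors of such a reckoning accumulate, and the navigator must eventually look at the coast. An active vision system [3, 21] is in a worse position, because it may have no chart and may be unable to recognize anything from one view. It faces three tasks:

- **Detection**: deciding whether the target is present, which requires fusing many views of one place.
- **Correspondence**: deciding which views show the same place, which requires recognizing something.
- **Localization**: naming the target's cell in the inertial frame, long after the odometer has lost that frame.

Andreopoulos and Tsotsos [1] asked how imperfect recognition and imperfect dead-reckoning jointly affect these tasks. They showed that, under dead-reckoning errors, Bayesian fusion in a target map can be less reliable for detection than a single view, and they suggested a multiscale map as a remedy. Their analysis concerns particular updating rules. It leaves open whether the best policy can overcome the errors, and at what cost.

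Several lines of work bear on this question. The classical guarantees for simultaneous localization and mapping assume identifiable landmarks [4, 7]. Search with faulty motion has been analyzed on rays [12] and in the featureless plane, where the expected search time is finite for small error rates and infinite for large ones [15]. In the dead-reckoned frame a static target performs a random walk, so the tracking of a walk in noisy images is also relevant [13, 19]. In three dimensions, a sufficiently faint walk cannot be reliably detected from such images [2]. The closest work is on scenery reconstruction [6], where a random colouring is recovered from the colours seen by a random walker. This has been done on the line [16], also with reading errors [18], and in the plane with many colours [14]. These results rely on recurrence. In higher dimensions, reconstruction uses a branching population of walkers [17]. We know of no guarantee for a single sensor with transient drift and no given landmarks.

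In this paper we answer the question, up to a constant factor, for i.i.d. zero-mean translation errors with exponential tails, independent recognition errors, i.i.d. texture and a marked origin. Any non-constant texture of this kind reduces the cost of detection and exact localization, at fixed confidence, to the order needed by a perfect system. In three or more dimensions the task is impossible without texture.

We borrow two ideas from scenery reconstruction [14, 16, 18]: rare patterns can serve as markers, and a small reconstructed region can be used to build a larger one. We also use the principle of locality-sensitive hashing [11] and early rejection by sequential tests [20]. The new ingredients are a way to extract almost unique place names from any such texture, and a map that verifies itself while keeping the sensor from escaping.

## 2. Problem Formulation

Throughout, $d\ge 2$, $|\cdot|$ is the maximum norm on $\mathbb R^d$, and $Q(x,r)=x+[-r,r]^d$.

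**Definition 1. (Search Space)** The cell of $z\in\mathbb Z^d$ is $B_z=z+[-\frac12,\frac12)^d$. For an integer $R\ge1$, the search space consists of the $V=(2R+1)^d$ cells with $|z|\le R$. The sensor may leave it.

**Assumption 1.** A *marker* lies in $B_0$. The *target* is either absent or lies in a fixed, unknown cell $B_{z^*}$ of the search space. We call both of them objects.

**Definition 2. (Dead-Reckoning Errors)** The sensor starts at $X_0=0$. A command $u_t\in Q(0,1)$ takes it to $X_t=X_{t-1}+u_t+\zeta_t$. The errors $\zeta_t$ are i.i.d. with $\mathbb E\zeta_t=0$ and $\mathbb Ee^{c|\zeta_t|}<\infty$ for some $c>0$. Thus $X_t=U_t+S_t$, where $U_t=\sum_{i\le t}u_i$ is the odometer reading and $S_t=\sum_{i\le t}\zeta_i$ is the unobserved drift.

**Definition 3. (Scene)** The brightnesses $f(z)\in[0,1]$, $z\in\mathbb Z^d$, are i.i.d. and independent of the errors. We set $f=f(z)$ on $B_z$. The scene is *blank* if $f(0)$ is almost surely constant, and *textured* otherwise.

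**Definition 4. (View)** Fix $0\le\alpha<\beta\le1$. After step $t$ the sensor receives three bits, which are independent given the scene, the past and $X_t$. The brightness bit is $1$ with probability $f(X_t)$. For each object, a recognizer bit is $1$ with probability $\beta$ if $X_t$ is in that object's cell, and with probability $\alpha$ otherwise.

**Definition 5. (Policy)** A policy chooses commands from past views and private randomness. It ends by reporting a cell or "absent". It may depend on $R$ and on the *model*, by which we mean $d,\alpha,\beta$ and the laws of $\zeta_1$ and $f(0)$. Its cost is its number of steps. It is *passive* if its commands do not depend on the views.

The marker makes the inertial frame observable. Without it, shifting both $\zeta_1$ and the target by a lattice vector would leave the law of the views unchanged, and the exact cell could not in general be identified.

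**Theorem 1. (Linear-Time Localization)** *For every model with a textured scene and every $\delta\in(0,1)$, there is a constant $C$ with the following property. For each $R$, some policy takes at most $CV$ steps and, with probability at least $1-\delta$, reports $z^*$ if the target is present and "absent" otherwise. This holds for every $z^*$. The probability is over the scene, the errors, the views and the policy's randomness.*

**Theorem 2. (Lower Bounds)** *Let $z^*$ be uniform in the search space.*

*(i) In every model, a policy that takes at most $T$ steps reports $z^*$ with probability at most $(T+1)/V$.*

*(ii) Let $d\ge3$ and let $\zeta_1$ have a nonsingular covariance matrix. If the scene is blank, or if the policy is passive, then it reports $z^*$ with probability at most $CR^{2-d}$, whatever its cost. Here $C$ depends only on the law of $\zeta_1$.*

Theorem 2 follows from a standard transience argument, which we give first. Theorem 1 is our main result.

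## 3. Without Texture or Feedback, 3D Localization is Impossible

Couple the run with the target at $z$ to the run with no target, so that they agree until the first view taken in $B_z$. The first run can succeed only if the target-free run views $B_z$ or reports $z$. Let $N$ be the number of cells of the search space viewed by the target-free run. Averaging over $z$ gives
$$\mathbb P(\text{success})\le(\mathbb EN+1)/V.\tag{1}$$
This proves (i).

For (ii) we use Esseen's bound [8]: if the law of $\zeta_1$ is not supported on a hyperplane, then $\sup_x\mathbb P(S_k\in Q(x,1))\le Ck^{-d/2}$. Suppose that the commands are independent of the errors. From any starting point, the expected number of steps that end in the search space is then at most
$$\sum_{k\ge1}\min(1,CR^dk^{-d/2})\le C'R^2.\tag{2}$$
With (1), this settles the passive case.

For such commands, a sensor that starts outside $Q(0,L_0)$ ever enters $B_0$ with probability at most
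$$\sum_{k\ge1}\min\{Ck^{-d/2},\ \mathbb P(|S_k|\ge L_0-k-1)\}.$$
By dominated convergence we can fix $L_0\ge1$ so that this sum is at most $\frac12$.

Now consider the target-free run of any policy in a blank scene. An *excursion* begins when the sensor is outside $Q(0,L_0)$ for the first time since it was last in $B_0$. It ends when the sensor next enters $B_0$. Until then, the law of the views does not depend on the position. Given the past, an excursion is therefore an initial segment of a run whose commands are independent of the future errors.

Each excursion thus lasts forever with conditional probability at least $\frac12$, so the expected number of excursions is at most $2$. Outside excursions the sensor is in $Q(0,L_0)$. By (2), $\mathbb EN\le CR^2$, and (1) completes the proof. $\square$

## 4. Detection and Localization in a Textured Scene

In Sec. 4.1 we outline the proof of Theorem 1. In Secs. 4.2–4.4 we construct the parts of the policy, and in Sec. 4.5 we assemble them.

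### 4.1. Definitions and Discussion

A large bright patch could hold the sensor for a long time. But such patches are far rarer than misreadings, so the sensor cannot trust a sighting. We avoid having to bound the rate of false sightings. We build a routine that returns an $m$-bit word, and that returns it *repeatably* from a fraction $e^{-o(m)}$ of all cells. Misreadings may be common, but they cannot give much weight to most of the $2^m$ words. Most repeatable words are therefore unique place names in a large region.

A table of names lets the sensor return to the region it covers, and hence build a table twice as wide. The first table is guessed. Testing for an object at every scale rejects most attempts after constant work. Exact coordinates are measured only at the end.

A function of $r$ is *negligible* if it is $O(r^{-A})$ for every $A$. The constants $c,C>0$ may change between occurrences. They depend only on the model until $r_0$ is fixed in Sec. 4.3, and may also depend on $\delta$ afterwards. The exponential moment of $\zeta_1$ and Chernoff's bound give
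$$\mathbb P(|S_k|>x\sqrt k)\le Ce^{-cx}\qquad(k\ge1,\ x\ge0).\tag{3}$$
If bits $Z_i$ have conditional means $p_i$ along a filtration, the martingale form of Hoeffding's inequality [10] gives
$$\mathbb P\Big(\Big|\frac1N\sum_{i=1}^N(Z_i-p_i)\Big|\ge\theta\Big)\le2e^{-2\theta^2N}.\tag{4}$$
We also use the following *repetition bound*. Suppose that each of $N$ successive trials succeeds with conditional probability at least $p$ whenever a precondition, determined before that trial, holds. Then the probability that all the preconditions hold and all the trials fail is at most $e^{-pN}$.

**Definition 6. (Moves)** To *move by $v$ in $k\ge|v|$ steps* is to issue the command $v/k$ a total of $k$ times. To *undo* commands is to issue their negatives. A *dithered move* is a move by $v+y$, where $y$ is freshly drawn uniformly from a box $Q(0,a)$, and $v,k$ are chosen before $y$. If it starts at $x$ and its $k$ errors sum to $\Delta$, its *centre* is $x+v+\Delta$.

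Given the scene, the history before the move, and those $k$ errors, the endpoint of a dithered move is uniform on the box of radius $a$ about its centre. Conditional probabilities and means for a dithered move always refer to this conditioning.

### 4.2. Every Texture Contains Landmarks

Let $\mu=\mathbb Ef(0)$. Since the scene is textured, there is $\gamma>0$ with $\mathbb P(f(0)\ge\mu+3\gamma)>0$. For a large integer $n$, put
$$\ell=n^{8d+8},\quad h=n^3\sqrt\ell,\quad s=n\ell,\quad D=\ell^2/n^3,\quad m=\lfloor D/(5s)\rfloor^d .$$
Let $v_1,\dots,v_m$ be the points of $4s\{1,\dots,\lfloor D/(5s)\rfloor\}^d$. Then $|v_j|+s\le D$. Since $m$ has order $\ell^dn^{-4d}$ and $h=\ell n^{-4d-1}$,
$$h\ell^{d-1}\le Cm/n.\tag{5}$$

**Definition 7. (Tag)** Let $\mathbf e_i$ be the coordinate vectors. We define three routines.

- $\mathrm{Sample}(v,a,k)$: make a dithered move by $v+y$, $y\in Q(0,a)$, in $k$ steps. Record the last brightness bit and undo the commands.
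- $\mathrm{Recentre}$: treat the axes $i=1,\dots,d$ in turn. For $j=1,\dots,2\ell$, issue $\mathbf e_i$ and call $\mathrm{Sample}(0,n,n)$ $n$ times. Let $j_i$ be the first $j$ for which these $n$ bits have mean above $\mu+2\gamma$, or $\ell$ if there is none. Then move by $-2\ell\mathbf e_i$ in $2\ell$ steps. After all the axes, move by $(j_1-\ell,\dots,j_d-\ell)$ in $\ell$ steps.
- $\mathrm{Tag}$: for $j=1,\dots,m$, repeat $n(2s)^{2d}$ times the pair $\mathrm{Recentre}$, $\mathrm{Sample}(v_j,s,D)$. Set $w_j=1$ if the bits of the latter calls have mean above $\mu$, and $w_j=-1$ otherwise. Return the word $w\in\{-1,1\}^m$.

Tag has a fixed duration $\tau\le n^C$. Let $q(x,w)$ be the probability, given the scene, that Tag started at $x$ returns $w$ and that all its errors satisfy $|\zeta_t|\le m$. This depends only on $f$ in $Q(x,b)$, where $b=(1+m)\tau+1$.

**Definition 8. (Pattern)** The scene *shows $w$ at $0$* if the following hold.

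1. $f(z)\ge\mu+3\gamma$ whenever $\ell-h\le|z|\le\ell+h$. We call these cells the *wall*.
2. The average of $f$ on $Q(x,n)$ is at most $\mu+\gamma$ whenever $|x|\le\ell-2h$.
3. For every $j$ and every $x\in Q(v_j,\ell)$, $\ w_j\int_{Q(x,s)}(f-\mu)\ge1$.

Showing $w$ at $z\in\mathbb Z^d$ is defined by translation. This event depends only on $f$ in $Q(z,b)$, and at most one word is shown at $z$.

**Lemma 1.** *For large $n$ and every word $w$:*

*(i) the scene shows $w$ at $0$ with probability at least $2^{-m}\exp(-Cmn^{-1/4})$;*

*(ii) if it does, then $q(x,w)\ge\frac12$ for all $x\in B_0$.*

*Proof.* (i) Conditions 1 and 2, and the $m$ parts of condition 3, involve disjoint sets of cells. By (5), condition 1 has probability at least $e^{-Cm/n}$.

For an integer $a$, the box $Q(x',a)$ is a block of $(2a)^d$ cells, up to its boundary, when $x'\in(\mathbb Z+\frac12)^d$. Call such $x'$ *aligned*. The integral of $f$ over $Q(x,a)$ is multilinear in $x$ between aligned points. It is therefore a convex combination of its values at aligned points within distance $1$ of $x$. By Hoeffding's inequality, condition 2 fails with probability at most $C\ell^de^{-2\gamma^2(2n)^d}\le\frac12$.

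Fix $j$, write $F(x)=\int_{Q(x,s)}(f-\mu)$, and fix an aligned $x'\in Q(v_j,1)$. The Berry–Esseen theorem [9] gives
$$\mathbb P\big(w_jF(x')\ge2n^{-1/4}s^{d/2}\big)\ge\tfrac12-Cn^{-1/4}.$$
For aligned $x''\in Q(v_j,\ell+1)$, the difference $F(x'')-F(x')$ is a sum of at most $C\ell s^{d-1}=Cs^d/n$ independent centred terms bounded by $1$. Its absolute value exceeds $n^{-1/4}s^{d/2}$ with probability at most $2e^{-c\sqrt n}$. There are $O(\ell^d)$ such points, and $n^{-1/4}s^{d/2}\ge1$. So part $j$ of condition 3 has probability at least $\frac12-Cn^{-1/4}$. Multiplying the bounds proves (i).

(ii) By (3), (4) and a union bound over polynomially many events, the following hold together with probability at least $\frac12$:

- $|S_t-S_{t'}|\le n\sqrt{t-t'}$ for all times $t'<t$ of the call, so in particular $|\zeta_t|\le n\le m$;
- the mean of each group of $n$ bits in Recentre differs from the average of their conditional means by less than $\gamma$;
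- the corresponding difference for the bits that determine each $w_j$ is less than $(2s)^{-d}$.

Assume these events. We show by induction that each call to Recentre starts at a point $x\in Q(0,\ell/4)$. This is true of the first call. Recentre lasts $O(\ell n^2)$ steps, so its drift is $O(n^2\sqrt\ell)=o(h)$. At index $j$ on axis $i$, the centres of its samples are thus within $o(h)$ of $x+j\mathbf e_i$.

If $x_i+j\le\ell-3h$, condition 2 keeps the mean of the bits below $\mu+2\gamma$. For an index with $|x_i+j-\ell|\le1$, the sampled boxes lie in the wall, so the mean is above $\mu+2\gamma$. Hence $|x_i+j_i-\ell|\le3h$, and Recentre ends in $Q(0,4h)$.

The following call $\mathrm{Sample}(v_j,s,D)$ has drift at most $n\sqrt{2D}=\ell\sqrt{2/n}$. Its centre lies in $Q(v_j,\ell)$ and it ends in $Q(0,\ell/4)$, which completes the induction. By condition 3, the conditional mean $p$ of its bit satisfies $w_j(p-\mu)\ge(2s)^{-d}$. So Tag returns $w$. $\square$

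**Definition 9. (Landmark)** Let $\lambda(w)=\int_{B_0}\mathbb Eq(x,w)\,dx$. A word is *admissible* if $\lambda(w)\le2^{1-m}$. A *landmark* is a cell $B_z$ such that the scene shows an admissible word at $z$.

Since $\sum_w\lambda(w)\le1$, at least half of all words are admissible. By Lemma 1, a given cell is a landmark with probability $\rho\ge\frac12\exp(-Cmn^{-1/4})$.

A *scale* is a power of two. At a large scale $r$, let $n$ be the least integer with $mn^{-1/8}\ge\log r$. We write $\mathrm{Tag}_r$ and *$r$-landmark* for the resulting notions. The values of $m$ for consecutive $n$ have ratio tending to $1$, so $mn^{-1/8}\le2\log r$. Consequently, as $r\to\infty$,
$$m/\log r\to\infty,\qquad \rho\ge r^{-o(1)},\qquad m,\tau,b\le(\log r)^C.\tag{6}$$
Put $\kappa=2d+4$, $K=\kappa^2(d+2)$ and $\sigma=r^{1/(4d+8)}$. From now on, all scales exceed a threshold that depends only on the model.

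**Definition 10. (Rich Scene)** The scene is *$r$-rich about* $x_0\in\mathbb R^d$ if every box $Q(x,\sigma)$ with $x\in Q(x_0,r^{K+1})$ contains an $r$-landmark, and
$$I_r:=\iint\sum_{w\text{ admissible}}q(x,w)q(x',w)\,dx\,dx'\le2^{-m/2}.$$
The integral is over $x,x'\in Q(x_0,2r^{K+1})$ with $|x-x'|>3b$.

**Lemma 2.** *Uniformly in $x_0$, the probability that the scene is not $r$-rich about $x_0$ is negligible.*

*Proof.* Each box $Q(x,\sigma)$ contains a box $Q(z,\sigma-1)$ with $z\in\mathbb Z^d$, and polynomially many $z$ suffice. Such a box contains at least $(\sigma/3b)^d$ cells at mutual distance at least $3b$. These are landmarks independently. By (6), the probability that none is a landmark is at most $\exp(-r^c)$.

If $|x-x'|>3b$, then $q(x,w)$ and $q(x',w)$ are independent. Covering the domain by cells gives
$$\mathbb EI_r\le r^C\sum_{w\text{ admissible}}\lambda(w)^2\le r^C2^{1-m}.$$
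Markov's inequality and (6) finish the proof. $\square$

### 4.3. A Multiscale Map that Verifies Itself

We use four scales $r_0<r_1<r_2<r_3$. The constant $r_0$ is fixed below, and $R$ is then taken large. Let $r_1$ be the largest scale with $r_1^{\kappa^2}\le R$, let $r_2=r_1^\kappa$, and let $r_3$ be the least scale with $r_3\ge R^{0.55}$. Then
$$r_2^{2d+2}=o(R),\qquad R^{d+1}\le r_1^K,\qquad 17R\le r_3^{1.9},\qquad r_3^{d+3/2}=O(R^d).\tag{7}$$

**Definition 11. (Pyramid)** A pyramid is a sequence of tables $M_r$, $r=r_0,2r_0,4r_0,\dots$. An entry of $M_r$ is a pair $(w,y)$ of an admissible word and a point of $Q(0,2r)$. The *base* $o$ is the sensor's true position when construction begins. It is unknown to the policy. The tables are built by the following routines.

- **Seed.** Independently for each $z\in\mathbb Z^d\cap Q(0,2r_0)$, choose uniformly among the admissible words of scale $r_0$ and "nothing". Enter $(w,z)$ in $M_{r_0}$ if a word $w$ is chosen.
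- **$\mathrm{Fix}_r$.** Repeat $\lceil\sigma^{d+1}\rceil$ times: make a dithered move by $y\in Q(0,\sigma)$ in $\lceil\sigma\rceil$ steps, and call $\mathrm{Tag}_r$. If a returned word occurs in $M_r$, output the point $\hat x$ of any such entry. Otherwise the fix *fails* and outputs $\hat x=0$.
- **$\mathrm{Trip}_r$**, for $r>r_0$. Call $\mathrm{Fix}_{r/2}$. Make a dithered move by $y-\hat x$, $y\in Q(0,2r)$, in $3r$ steps, and record the recognizer bits on arrival. Call $\mathrm{Tag}_r$. Move by $-y$ in $2r$ steps.
- **Stage $r$**, for $r>r_0$. Make $r^{2d+1}$ trips if $r\le r_2$, and $\lceil r^{d+1/2}\rceil$ trips otherwise. Whenever a trip's $\mathrm{Tag}_r$ returns an admissible word $w$, enter $(w,y)$ in $M_r$.

A stage $r\le r_2$ *passes* for an object if the mean of that object's recorded bits is at least $\alpha+\theta_r$, where $\theta_r=\frac12(\beta-\alpha)(4r)^{-d}$.

All these routines have fixed durations. $\mathrm{Fix}_r$ takes at most $r^{1/3}$ steps, and $\mathrm{Trip}_r$ at most $6r$. The stages up to $r\le r_2$ take at most $12r^{2d+2}$ steps in total.

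Write the centre of a trip's dithered move as $o+\eta$, so that the sensor arrives at $o+\eta+y$. We call $\eta$ the trip's *offset*, and the arrival point the *site* of the resulting entry.

Let $o\in B_{z_o}$. The seed is *correct* if its entries are exactly the pairs $(w,z)$, $|z|\le2r_0$, for which $B_{z_o+z}$ is an $r_0$-landmark with word $w$. The site of such an entry is $z_o+z$. The seed is correct with a probability $2p_0>0$ that does not depend on $o$, the scene or $R$.

A table $M_r$ is *$a$-accurate* if each entry $(w,y)$ has its site in $Q(o+y,a)$. It is *complete* if it contains the word of every $r$-landmark inside $Q(o,r)$. It is *good* if it is complete and $(r/20)$-accurate. A correct seed is good.

**Definition 12. (Mishap)** A mishap at scale $r$ is any of the following events.

1. Some $|\zeta_t|>m$, or $|S_t-S_{t'}|>r^{0.99}$ with $0<t-t'\le r^{1.9}$.
2. Two calls to $\mathrm{Tag}_r$ that start more than $3b$ apart return the same admissible word. Or a call returns the word of an $r$-landmark $B_z\subset Q(x_0,r^{K+1})$ after starting more than $3b+1$ from $z$.
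3. In some $\mathrm{Fix}_r$, no call to $\mathrm{Tag}_r$ starts in a landmark and returns that landmark's word.
4. In some stage $r$, all offsets have norm at most $r$, but the table is not complete.
5. In some stage $r\le r_2$, the mean of an object's recorded bits differs from the average of their conditional means by at least $\theta_r$.

Here $x_0$ and the period of time considered are those of the next lemma.

**Lemma 3.** *Fix a scene that is $r$-rich about $x_0$. Consider at most $r^K$ steps, beginning at a stopping time when the sensor is in $Q(x_0,1)$. Suppose that $\mathrm{Tag}_r$ is used only within $\mathrm{Fix}_r$ and $\mathrm{Trip}_r$. Given the past, the probability of a mishap at scale $r$ in this period is at most a negligible function of $r$ that depends only on the model.*

*Proof.* By (3), type 1 has probability at most $Cr^{2K}(e^{-cm}+e^{-cr^{0.04}})$, which is negligible by (6). In its absence, the sensor and the centres of the dithered moves of $\mathrm{Fix}_r$ stay in $Q(x_0,r^{K+1})$. We bound the probability that each other type occurs while type 1 does not.

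Every $\mathrm{Tag}_r$ follows a dithered move over a box of volume at least $1$, so its starting point has conditional density at most $1$. A given pair of calls therefore causes type 2 with probability at most $I_r$. A given call and a given landmark $B_z$ with word $w$ cause it with probability at most $2I_r$, because $q(\cdot,w)\ge\frac12$ on $B_z$. There are polynomially many cases, and $I_r$ is negligible.

A repetition in $\mathrm{Fix}_r$ whose centre is in $Q(x_0,r^{K+1})$ reads a landmark with conditional probability at least $\frac12(2\sigma)^{-d}$. By the repetition bound, a given fix causes type 3 with probability at most $e^{-c\sigma}$.

If $|\eta|\le r$, then $Q(o+\eta,2r)\supset Q(o,r)$. The trip then reads a given landmark inside $Q(o,r)$ with conditional probability at least $\frac12(4r)^{-d}$. A given stage and landmark thus cause type 4 with probability at most $e^{-c\sqrt r}$.

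By (4), a given stage causes type 5 with probability at most $4e^{-cr}$. Union bounds complete the proof. $\square$

**Lemma 4.** *Suppose that no mishap has occurred, since the pyramid was begun, at the scales of the routines involved. If the seed is consulted, suppose that it is correct.*

*(i) If $M_r$ is $a$-accurate and $\mathrm{Fix}_r$ does not fail, the fix ends in $Q(o+\hat x,\,a+r^{0.99})$.*

*(ii) If $M_r$ is complete and $\mathrm{Fix}_r$ starts in $Q(o,r/2)$, it does not fail.*

*(iii) If $M_{r/2}$ is $a$-accurate and the fix of a $\mathrm{Trip}_r$ does not fail, then $|\eta|\le a+2r^{0.99}$ and the trip ends in $Q(o,\,a+4r^{0.99})$.*

*(iv) If $M_{r/2}$ is good, a $\mathrm{Trip}_r$ started in $Q(o,r/4)$ has no failed fix, has $|\eta|\le r/20$, and ends in $Q(o,r/20)$. Stage $r$, started in $Q(o,r/4)$, produces a good table.*

*Proof.* During $\mathrm{Fix}_r$ the sensor travels at most $(1+m)r^{1/3}\le\sqrt r$. Since type 2 is excluded, a matched word was read from within $3b+1$ of its entry's site. This gives (i). Since type 3 is excluded, the fix reads a landmark within $\sqrt r+1$ of its start. This gives (ii).

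Each of the two long moves of a trip drifts by at most $r^{0.99}$, and Tag displaces the sensor by at most $b\le r^{0.99}$. So (iii) follows from (i).

For (iv), apply (ii) and (iii) with $a=r/40$, noting that $4r^{0.99}\le r/40$. Induction over the trips makes $M_r$ $(r/20)$-accurate. It is complete because type 4 is excluded. $\square$

Let $\varepsilon(r)$ be a negligible bound valid in both Lemmas 2 and 3, and put $\delta'=\delta/9$. Fix $r_0$ above our threshold and so large that $\sum_{r\ge r_0}\varepsilon(r)\le\delta'$, where the sum is over scales. Call a point *fertile* if the scene is $r$-rich about it for every $r\ge r_0$. Any fixed point is fertile with probability at least $1-\delta'$.

Our policy will take at most $R^{d+1}$ steps. Let $\mathcal G$ be the event that its whole run has no mishap at any scale $r_1\le r\le r_3$, with $x_0=0$. By (7) and Lemmas 2 and 3, $\mathbb P(\mathcal G)\ge1-\delta'$ for large $R$.

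**Lemma 5.** *(i) Suppose that a pyramid is begun within distance $1$ of a fertile point. Given the scene and the past, the following has probability at least $p_0$: no fix fails in the stages up to $r_2$, and all these stages pass for any object whose cell contains $o$.*

*(ii) On $\mathcal G$, consider any pyramid that completes stage $r_2$ with no failed fix, whether or not its seed is correct. Its tables $M_{r_2/2}$ and $M_{r_2}$ are good. If its stages all passed for an object, that object is present and its cell lies in $Q(o,r_2)$. If construction continues through stage $r_3$, all further tables are good and the sensor ends in $Q(o,r_3/20)$.*

*Proof.* (i) Condition on a correct seed. Scale $r$ is used only until the end of stage $\min(2r,r_2)$, hence within the first $12(2r)^{2d+2}\le r^K$ steps. By Lemma 3, with probability at least $1-\delta'\ge\frac12$, no scale has a mishap before the end of its use. Lemma 4(iv) then applies to each stage in turn. If an object's cell contains $o$, it lies in every box $Q(o+\eta,2r)$. Each recorded bit for that object then has conditional mean $\alpha+2\theta_r$, and the stage passes because type 5 is excluded.

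(ii) Whatever happened at smaller scales, the sensor travels at most $12(1+m)r_1^{2d+2}$ by the end of stage $r_1$, where $m$ is taken at scale $r_1$. So $M_{r_1}$ is $a$-accurate with $a=r_1^{2d+3}=r_2/r_1$. Apply Lemma 4(iii) inductively and sum a geometric series. The offsets in each stage $r_1<r\le r_2$ are then at most $r_2/r_1+5r^{0.99}$.

For $r\ge r_2/4$ and large $R$, this is at most $r/20$. These tables are therefore good, since type 4 is excluded. By Lemma 4(iii), stage $r_2$ ends in $Q(o,r_2/20)$. Lemma 4(iv) handles all later stages.

Finally, suppose that stage $r=r_2/4$ passed for an object. Since type 5 is excluded, some recorded bit had conditional mean above $\alpha$. So some box $Q(o+\eta,2r)$ meets the object's cell, which therefore lies in $Q(o,3r+1)\subset Q(o,r_2)$. $\square$

We call a pyramid *finished* if it completed stage $r_2$ with no failed fix and was then continued through stage $r_3$.

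### 4.4. Detection

**Definition 13. (Probe)** A probe for an object begins a new pyramid at the current position. It runs the stages up to $r_2$, stopping after the first one that does not pass for that object. It *locks* if all stages through $r_2$ pass and no fix fails. Otherwise it undoes all its commands.

A failed fix does not stop a probe. The number of stages it runs is thus determined by the recognizer bits alone.

Suppose that these bits are i.i.d. Bernoulli($\alpha$). By (4), stage $r$ passes with probability at most $2e^{-cr}$. The duration of a probe, including the undoing, is then stochastically dominated by the duration $H$ obtained with $r_2=\infty$. The law of $H$ does not depend on $R$, and
$$\mathbb EH\le12(2r_0)^{2d+2}+\sum_{r>r_0}24(2r)^{2d+2}e^{-cr}<\infty .$$
Fix an integer $L>1+(1+\mathbb E|\zeta_1|)\,\mathbb EH$. Let $J=\lfloor c_1R\rfloor$, where the constant $c_1\le1/L$ is chosen in the next proof.

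**Definition 14. (Sortie)** A sortie from a finished pyramid has four parts.

1. Call $\mathrm{Fix}_{r_3}$ with that pyramid's table, obtaining $\hat x$.
2. Make a dithered move by $y-\hat x$, $y\in Q(0,6R)$, in $7R$ steps. Set $g=y$.
3. Repeat at most $J$ times, and only while fewer than $R$ steps of this loop have elapsed: run a probe. If it locks, end the sortie. Otherwise move by $L\mathbf e_1$ in $L$ steps and add $L\mathbf e_1$ to $g$.
4. Move by $-g$ in $7R$ steps.

By (7), a sortie takes at most $17R\le r_3^{1.9}$ steps. Suppose that $\mathcal G$ holds and that the sortie starts in $Q(o,r_3/2)$. By Lemma 4(i)–(ii), part 1 ends within $r_3/20+r_3^{0.99}$ of $o+\hat x$. The later drift is at most $r_3^{0.99}$. So either the sortie returns to $Q(o,r_3/10)$, or it locks with a new base $o'$ satisfying
$$|o'-o-g|\le r_3/10.\tag{8}$$

**Lemma 6.** *Let the object lie in $B_z$, with $z$ fertile. Suppose that part 1 of a sortie ends at $x$, with $|x-\hat x-z|\le3R$. Given the scene and the past, the sortie locks with probability at least $cR^{1-d}$.*

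*Proof.* We compare with an auxiliary sortie whose recognizer bits are i.i.d. Bernoulli($\alpha$), whose probes are always undone, and whose loop never ends. Couple the two so that they move identically until a real probe takes a view in $B_z$, a real probe locks, or the real loop ends. Views taken between probes are ignored by both.

Let $P_j$ be the starting point of auxiliary probe $j$. Each probe has zero net command, so
$$P_j=x-\hat x+y+(j-1)L\mathbf e_1+\Delta_j,$$
where $\Delta_j$ is the drift since part 1 ended. The probes' durations depend only on the recognizer bits. Hence the durations, the errors and the $\Delta_j$ are jointly independent of $y$.

Let $\Lambda_k$ be the sum of $1+|\zeta_t|$ over probe $k$, which bounds the length of its path. Let $A_k$ be the first coordinate of the true displacement in the move that follows it. The variables $\xi_k=A_k-\Lambda_k-1$ are i.i.d. By the choice of $L$, they stochastically dominate a variable of positive mean whose law does not depend on $R$. A random walk with positive mean stays positive forever with positive probability [9]. Reversing the order of the terms, we obtain $c_0>0$, independent of $R$ and $j$, such that the event
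$$\sum_{k=i}^{j-1}\xi_k>0\quad\text{for all }i<j\tag{9}$$
has probability at least $c_0$. On this event, the first coordinate of $P_j$ exceeds by more than $1$ that of every position in an earlier probe, including its start.

Call $j\le J$ *usable* if (9) holds, fewer than $R$ steps of the loop precede probe $j$, and $|\Delta_j|\le R$. Take $c_1=c_0/(4(\mathbb EH+L))$. By Markov's inequality, the second requirement fails with probability at most $c_0/4$. By (3), the drift exceeds $R$ within $8R$ steps with probability at most $c_0/4$ for large $R$. So $j$ is usable with probability at least $c_0/2$.

Condition on the durations and errors, and let $j$ be usable. Then $P_j$ is uniform on a box of radius $6R$ whose centre is within $5R$ of $z$. It lies in $B_z$ with probability $(12R)^{-d}$. In that case no earlier probe started in $B_z$ or entered it, so these events are disjoint for different $j$.

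With probability at least $\frac12c_0J(12R)^{-d}$, the real sortie therefore either locks or starts a probe in $B_z$. By Lemma 5(i), the first probe started in $B_z$ locks with conditional probability at least $p_0$. $\square$

### 4.5. Localization: Proof of Theorem 1

It suffices to treat large $R$, since a policy for a larger search space also serves a smaller one. The policy has four phases. If Phase 1 or 2 is unsuccessful, it stops and reports "absent".

**Phase 1: a first pyramid.** Make at most $N_1$ attempts, where the constant $N_1$ satisfies $e^{-p_0N_1/2}\le\delta'$. An attempt builds a new pyramid through stage $r_2$, ignoring the recognizer bits. If no fix failed, finish this pyramid and go to Phase 2. Otherwise undo the commands.

Every unsuccessful attempt has the same duration $T_1=o(R)$. So attempt $j$, if made, starts at $S_{(j-1)T_1}$. These $N_1$ points are independent of the scene. By Markov's inequality, at least half of them are fertile, except with probability $2\delta'$. Apply Lemma 5(i) and the repetition bound to the attempts made at fertile points. The phase is unsuccessful with probability at most $3\delta'$. On $\mathcal G$, the resulting base lies in $Q(0,r_3^{0.99})\subset Q(0,R)$.

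**Phase 2: the marker.** From this pyramid, make up to $N_2$ sorties that probe for the marker. When one locks, finish its pyramid. Call its base $o_M$.

**Phase 3: the target.** From the marker's pyramid, make up to $N_2$ sorties that probe for the target. If none locks, report "absent". Otherwise finish the locked pyramid, call its base $o_T$, and keep the vector $g$ of that sortie.

On $\mathcal G$, Lemma 5(ii) gives $|o_M|\le r_2$. So in both phases the sorties leave from a base in $Q(0,R)$. By the discussion before (8), each of them starts within $r_3/2$ of that base, and satisfies $|x-\hat x-z|\le3R$ if the object is present.

The points $0$ and $z^*$ are fertile except with probability $2\delta'$. By Lemma 6 and the repetition bound, we can choose $N_2=O(R^{d-1})$ so that each phase adds at most $\delta'$ to the probability of missing a present object. If the target is absent, Lemma 5(ii) shows that no probe for it locks on $\mathcal G$.

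**Phase 4: the exact cell.** A *visit* to a finished pyramid proceeds as follows. For $r=r_3,r_3/2,\dots,r_2$, call $\mathrm{Fix}_r$ and move by $-\hat x$ in $2r$ steps. Then make one $\mathrm{Trip}_{r_2}$, leaving the tables unchanged.

A *round* consists of a visit to the target's pyramid, a move by $-g$ in $7R$ steps, a visit to the marker's pyramid, and a move by $g$ in $7R$ steps. Its duration is fixed and at most $15R$. Make $N_3$ rounds.

We first check that the sensor is never lost on $\mathcal G$. By Lemma 4, the fix and move at scale $r$ take it from $Q(o,r/2)$ into $Q(o,r/4)$. So a visit started in $Q(o,r_3/2)$ makes its trip with $|\eta|\le r_2/20$ and ends in $Q(o,r_2/20)$. By (8), the next move ends within $r_2/20+r_3/10+r_3^{0.99}\le r_3/2$ of the other base. By induction and Lemma 5(ii), at every visit the cell $B_z$ of the visited pyramid's object satisfies
$$B_z\subset Q(o+\eta,2r_2).\tag{10}$$

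Consider the trip of one visit. Let $t$ be its arrival time, $y$ its uniform vector, and $Z$ the recorded bit for that object. The policy computes
$$G=U_t-y+(4r_2)^d\,\frac{Z-\alpha}{\beta-\alpha}\,y .$$
Since $U_t+S_t=o+\eta+y$, we have $G=z-S_t+W$, where
$$W=(4r_2)^d\,\frac{Z-\alpha}{\beta-\alpha}\,y-(z-o-\eta).$$
Whether (10) holds is determined by the centre of the move. When it holds, the first term of $W$ has conditional mean
$$\int_{Q(0,2r_2)}y\,\mathbf 1\{o+\eta+y\in B_z\}\,dy=z-o-\eta .$$
Let $\bar W$ equal $W$ when (10) holds, and $0$ otherwise. Over successive visits, the $\bar W$ are martingale differences. By (7), they are bounded by $Cr_2^{d+1}\le C\sqrt R$.

Let $\hat z$ be the average, over the rounds, of the target's $G$ minus the marker's $G$. Using primes for the visits to the marker, we have on $\mathcal G$
$$\hat z-z^*=\frac1{N_3}\sum_{i=1}^{N_3}(S_{t_i'}-S_{t_i})+\frac1{N_3}\sum_{i=1}^{N_3}(\bar W_i-\bar W_i').\tag{11}$$
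We bound the right side without conditioning on $\mathcal G$. The intervals $(t_i,t_i']$ are disjoint, have length at most $15R$, and are fixed once Phase 4 begins. The terms of the first sum are therefore independent and centred, with second moments $O(R)$. The terms of the second sum are orthogonal and have the same bound. So the right side of (11) has second moment at most $CR/N_3$.

By Chebyshev's inequality, a suitable $N_3=O(R)$ makes its norm less than $\frac12$, except with probability $\delta'$. The policy reports the lattice point nearest to $\hat z$.

**Cost and error.** Whatever the outcomes, the costs are as follows:

- the attempts of Phase 1 take $o(R)$ steps;
- finishing three pyramids takes $O(r_3^{d+3/2})=O(R^d)$ steps;
- the sorties take at most $34RN_2=O(R^d)$ steps;
- Phase 4 takes at most $15RN_3=O(R^2)$ steps.

Since $d\ge2$, the total is at most $CV$. For large $R$ this is below $R^{d+1}$, as assumed in the bound on $\mathbb P(\mathcal G)$.

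The failure of $\mathcal G$ contributes $\delta'$ to the error probability, Phase 1 contributes $3\delta'$, infertility of $0$ or $z^*$ contributes $2\delta'$, and Phases 2–4 contribute $\delta'$ each. The total is $9\delta'=\delta$. $\square$

## 5. Discussion

Within our model, the tradeoff between detection and localization found in [1] costs an optimal policy at most a constant factor. The proof suggests four properties for active search systems:

1. The background should be mapped even though it says nothing about the target, since by Theorem 2 it is what makes a 3D search possible.
2. The multiscale map proposed in [1] should be attached to the scene, with each scale correcting the motion used to build the next.
3. Losing the sensor's position at small scales is acceptable if the attempts are cheap and the loss is detected.
4. Metric accuracy can be postponed, because averaging the odometer over repeated trips between two fixed places removes the drift.

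The result has limits. The constant in Theorem 1 is astronomically large, mainly because the seed is guessed, so the policy establishes what is possible and is not a practical algorithm. We count sensor steps and make no claim about computation. The NP-hardness results of [1] concern planning on arbitrary instances and are unaffected. We assume unbiased motion errors and independent recognition errors, which excludes persistent distractors. Finally, the dead-reckoning errors of [1] may include rotations, whereas ours are translations. With accumulating rotation errors the sensor can no longer return along a straight line, and we do not know whether every texture then suffices.

## 6. Conclusions

We have determined the order of the cost of active object localization, at fixed confidence, under i.i.d. zero-mean translation errors with exponential tails, independent recognition errors and a marked origin. In every dimension $d\ge2$, any non-constant i.i.d. texture allows detection and exact localization in $\Theta(V)$ steps. For $d\ge3$ and nondegenerate errors, no amount of time compensates for a blank scene or a passive sensor.
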